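# Attainable dynamics for underdamped Langevin sampling with position-dependent friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed target and a fixed mass, we determine all limits in law of the stationary position process of underdamped Langevin dynamics, as the friction matrix ranges over smooth positive definite functions of position. In dimension at least two, a process is such a limit if and only if it is stationary with the target as marginal, it is time reversible, and its velocity given its position is dominated by the Maxwellian in the convex order. The statement is false in dimension one. Consequently, optimising the friction for the mean square error at a finite time has the same value as a linear problem over an explicit compact convex set. Friction alone can reproduce randomised Hamiltonian Monte Carlo and the zig-zag process. For $m$-strongly log-concave targets it gives asymptotically independent samples after a time depending only on $m$, and this time is optimal for Gaussian targets.

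## 1 Introduction

Let $\pi\propto e^{-U}$ be a probability density on $\mathbb R^n$, and suppose that the mean $\pi(f)$ of an observable $f\in L^2(\pi)$ is wanted. In molecular simulation and Bayesian statistics it is often estimated by $\frac1T\int_0^Tf(q_t)\,dt$, where

$$dq_t=p_t\,dt,\qquad dp_t=-\nabla U(q_t)\,dt-\Gamma(q_t)p_t\,dt+\sqrt{2\Gamma(q_t)}\,dW_t. \tag{1.1}$$

Write $\mathcal M$ for the standard Gaussian (Maxwellian) measure on $\mathbb R^n$. The measure $\tilde\pi=\pi\otimes\mathcal M$ is invariant for every friction $\Gamma$, so one would like to know how much can be gained by choosing $\Gamma$ well.

Chak, Kantas, Lelièvre and Pavliotis [12] computed the gradient of the asymptotic variance with respect to a constant friction matrix and used it in a descent algorithm. They left position-dependent friction, and the well-posedness of the optimisation, for future work. For scalar friction, convergence rates are obtained in [11, 16] and variance bounds in [25]. For position-dependent friction, ergodicity is proved in [22], Lim and Tao [20] analyse the choice $2(D^2U)^{1/2}$, and Leimkuhler and Whalley [18] damp selected directions. Known singular limits of (1.1) include overdamped diffusions [5] and constrained dynamics [17]. In the opposite direction, Eberle and Lörler [14] bound from below the relaxation time of any lift of a reversible diffusion. These results concern particular families of frictions or give one-sided bounds. We know of no earlier description of what the whole class can achieve.

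This paper gives such a description. Three restrictions on the stationary position process survive every limit. Its marginal is $\pi$, it is time reversible, and its velocity is an average of Maxwellian velocities. We prove that for $n\ge2$ there is no further restriction. In particular, the limit need not be Markovian and need not respond to the force $-\nabla U$ in any prescribed way.

### 1.1 Outline of approach

The precise statements are Theorems 3.5 and 3.6. The basic element is a thin disc with very large friction in its tangential directions, which resamples the tangential momentum of any particle crossing it. The construction then has four stages.

1. Many small discs are arranged as a Venetian blind. Lines with direction in a prescribed cone see the discs without overlap, while almost all other lines miss them. Friction that depends only on position thus acts selectively on velocities.
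2. Stacks of blinds act on the incoming flux as products of conditional expectations. These products approximate every measure-preserving rearrangement of the flux. After a mirror is added, a thin wall can connect incoming and outgoing velocities in any way compatible with equilibrium and time reversal.
3. A process satisfying the three restrictions is approximated by finitely many polygonal routes whose smoothed occupation measure lies below $\tilde\pi$.
4. The routes are assigned disjoint, finely interlaced subsets of phase space. Closely spaced walls keep each particle on its route.

Section 2 contains the setting. Section 3 states the main results, and Section 4 treats explicit cases. Walls are constructed in Section 5, and the two theorems are proved in Section 6. Section 7 discusses the origin of the methods and the limitations of the result. Two preliminary lemmas are proved in Appendix A.

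## 2 Setting

The following assumption holds throughout.

**Assumption 1.** $U\in C^\infty(\mathbb R^n)$ is bounded below and $e^{-U}$ is integrable.

The mass in (1.1) is the identity. Any constant mass matrix reduces to this case by a linear change of variables.

### 2.1 Preliminaries and notation

Let $\mathcal G$ be the set of smooth maps $\Gamma$ from $\mathbb R^n$ to the symmetric positive definite matrices that are constant outside a compact set. For $\Gamma\in\mathcal G$, equation (1.1) does not explode, since its generator applied to the energy is bounded above. It preserves $\tilde\pi$, and its stationary solution is reversible up to the flip $p\mapsto-p$.

We write $\mathbb Q_\Gamma$ for the law of the stationary process $(q_t)_{t\in\mathbb R}$. Path space carries the topology of locally uniform convergence, and laws carry the weak topology.

Measures and their densities are denoted by the same letter. We write $q=(q_1,q')$, $p=(p_1,p')$, $\mathbb R^n_\pm=\{\pm p_1>0\}$ and $\mathbb T=\mathbb R/\mathbb Z$. Since $\pi$ is the target, the number $3.14\ldots$ is denoted by $\varpi$.

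### 2.2 Admissible processes

**Definition 2.1.** $\mathcal K$ is the set of laws of continuous $\mathbb R^n$-valued processes $(X_t)_{t\in\mathbb R}$ such that:

- **(K1)** $X$ is stationary and $X_0\sim\pi$;
- **(K2)** $(X_{-t})_t$ has the same law as $(X_t)_t$;
- **(K3)** the paths are locally absolutely continuous, and $\mathbb E[\theta(\dot X_0)\mid X_0]\le\mathcal M(\theta)$ almost surely for every convex $\theta:\mathbb R^n\to[0,\infty)$.

By stationarity and Fubini's theorem, $\dot X_t$ exists almost surely at each fixed $t$.

**Proposition 2.2.** *The set $\mathcal K$ is convex and compact, and contains $\mathbb Q_\Gamma$ for every $\Gamma\in\mathcal G$.*

*Proof.* The inequality in (K3) is equivalent to the linear inequalities

$$\mathbb E[g(X_0)\theta(\dot X_0)]\le\pi(g)\mathcal M(\theta), \tag{2.1}$$

where $g\ge0$ is bounded and Lipschitz and $\theta\ge0$ is convex and Lipschitz. Hence $\mathcal K$ is convex. It contains $\mathbb Q_\Gamma$, for which (2.1) is an equality.

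On $\mathcal K$ we have $\mathbb E|X_t-X_s|^4\le C|t-s|^4$, which gives tightness. Conditions (K1) and (K2) pass to weak limits. So does the bound $\mathbb E\int_{-t}^t|\dot X_s|^2ds\le2nt$, by lower semicontinuity. Jensen's inequality and stationarity give

$$\mathbb E\Big[g(X_0)\,\theta\Big(\frac{X_h-X_0}h\Big)\Big]\le\frac1h\int_0^h\mathbb E[g(X_0)\theta(\dot X_s)]\,ds\le\pi(g)\mathcal M(\theta)+Ch,$$

with $C$ depending only on $g,\theta,n$. The inequality between the outer terms passes to weak limits. Fatou's lemma as $h\to0$ then gives (2.1) for the limit. ∎

We use the conditional form of Strassen's martingale coupling theorem [19, Theorem 1.4]. It says that under (K3) there is a probability kernel $\mathsf k$ such that a vector $Z$ drawn from $\mathsf k(X_0,\dot X_0;\cdot)$ satisfies

$$(X_0,Z)\sim\tilde\pi,\qquad\mathbb E[Z\mid X_0,\dot X_0]=\dot X_0. \tag{2.2}$$

## 3 The closure of the set of Langevin dynamics

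The proofs of Lemmas 3.2 and 3.3 are in Appendix A. Those of Theorems 3.5 and 3.6 are in Section 6.

### 3.1 Preliminary results and the main theorem

**Definition 3.1.** A *plate* is a closed flat $(n-1)$-dimensional disc. An *arrangement* is a finite family of disjoint plates. The associated *plate process* follows the Hamiltonian flow $\dot q=p$, $\dot p=-\nabla U(q)$. Whenever it hits a plate with unit normal $u$, it keeps $u\cdot p$ and replaces the component of $p$ in $u^\perp$ by an independent standard Gaussian vector of $u^\perp$.

On a flat hypersurface with unit normal $u$ and surface measure $dq$, the *flux measure* is

$$\mathfrak m(dq\,dp)=|u\cdot p|\,\pi(q)\mathcal M(p)\,dq\,dp.$$

Plate processes are used in two settings.

- In the *Gibbs setting*, the position lies in $\mathbb R^n$ and the initial law is $\tilde\pi$.
- In the *slab setting*, the position lies in $[0,L]\times\mathbb T^{n-1}$, with $U=0$ and $\pi\equiv1$. The plates lie in the interior. The initial measure is $\mathfrak m$ restricted to the inward-pointing states on the two faces, and the process is stopped when it leaves.

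**Lemma 3.2.** *Fix an arrangement and a finite union $S$ of bounded flat hypersurfaces disjoint from the plates.*

*(a) In the Gibbs setting the plate process is stationary. In bounded time it almost surely hits the plates finitely often, transversally and away from their rims. The expected number of crossings of $S$ during $[0,t]$ with state in a Borel set $B$ is at most $t\,\mathfrak m(B)$.*

*(b) In the slab setting almost every trajectory leaves after finitely many such hits. The number of crossings of $S$ with state in $B$, integrated over trajectories, is at most $\mathfrak m(B)$. The measure on trajectories is invariant under time reversal.*

**Lemma 3.3.** *For every arrangement in the Gibbs setting there are $\Gamma_h\in\mathcal G$ such that, as $h\to0$, $\mathbb Q_{\Gamma_h}$ converges on every interval $[0,t]$ to the law of the position of the plate process.*

**Definition 3.4.** A *wall* $\mathcal W$ is a random arrangement in a fixed slab, with law invariant under translations of $\mathbb T^{n-1}$. Its *scattering law* $\mu_{\mathcal W}$ is the joint measure of the entry and exit momenta $(p,\hat p)$, averaged over the arrangement. The weak closure of the set of scattering laws is denoted by $\mathcal S$.

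By Lemma 3.2(b), each $\mu\in\mathcal S$ is invariant under $(p,\hat p)\mapsto(-\hat p,-p)$ and has both marginals equal to

$$\nu(dp)=|p_1|\mathcal M(p)\,dp.$$

Because the marginals are fixed, $\mathcal S$ is compact, and weak convergence in $\mathcal S$ implies convergence on all Borel rectangles.

**Theorem 3.5.** *Let $n\ge2$. Let $A_1,B_1,\dots,A_N,B_N$ be pairwise disjoint Borel subsets of $\mathbb R^n$ with $\nu(A_j)=\nu(B_j)$. Then there is $\mu\in\mathcal S$ such that, for every $j$,*

$$\mu(A_j\times(-B_j))=\mu(B_j\times(-A_j))=\nu(A_j).$$

The main result is the following.

**Theorem 3.6.** *Let $n\ge2$. Under Assumption 1, the weak closure of $\{\mathbb Q_\Gamma:\Gamma\in\mathcal G\}$ is $\mathcal K$.*

### 3.2 The relaxed optimisation problem

For $\mathbb Q\in\mathcal K$ and $f\in L^2(\pi)$, put

$$\mathrm{MSE}_T(f,\mathbb Q)=\mathbb E_{\mathbb Q}\Big|\frac1T\int_0^Tf(X_t)\,dt-\pi(f)\Big|^2.$$

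The asymptotic variance studied in [12] is the limit of $T\,\mathrm{MSE}_T(f,\mathbb Q_\Gamma)$ as $T\to\infty$.

**Corollary 3.7.** *Let $n\ge2$, $T>0$, and let $\mathcal F\subset L^2(\pi)$ be compact. Then*

$$\inf_{\Gamma\in\mathcal G}\ \sup_{f\in\mathcal F}\mathrm{MSE}_T(f,\mathbb Q_\Gamma)=\min_{\mathbb Q\in\mathcal K}\ \sup_{f\in\mathcal F}\mathrm{MSE}_T(f,\mathbb Q).$$

*The problem on the right is convex, and is linear for a single observable. Its solutions are exactly the limit points of minimising sequences for the problem on the left.*

*Proof.* By (K1), $\mathrm{MSE}_T^{1/2}$ is $1$-Lipschitz in $f$, uniformly in $\mathbb Q$. It is continuous in $\mathbb Q$ for bounded continuous $f$, hence jointly continuous. Moreover $\mathrm{MSE}_T$ is linear in $\mathbb Q$. Now apply Proposition 2.2 and Theorem 3.6. ∎

## 4 Explicit cases

### 4.1 Other samplers as limits

Randomised Hamiltonian Monte Carlo [6], the bouncy particle sampler [7] and the zig-zag process [4] are reversible up to a velocity flip; see [2]. At stationarity their position processes therefore satisfy (K1) and (K2).

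**Corollary 4.1.** *Let $n\ge2$. The stationary position processes of randomised Hamiltonian Monte Carlo and of the bouncy particle sampler, with standard Gaussian velocities, are limits of laws $\mathbb Q_\Gamma$. That of the zig-zag process with velocities in $\{\pm c\}^n$ is such a limit if and only if $c\le\sqrt{2/\varpi}$.*

*Proof.* In the first two cases (K3) holds with equality. For the zig-zag process, the choice $\theta(v)=|v_1|$ gives necessity. Conversely, let $Z\sim\mathcal M$. Then $\sqrt{2/\varpi}\,\mathrm{sign}(Z)=\mathbb E[Z\mid\mathrm{sign}(Z)]$, with signs taken coordinatewise. Jensen's inequality gives (K3) at $c=\sqrt{2/\varpi}$. Shrinking a centred vector decreases it in the convex order, which covers smaller $c$. ∎

### 4.2 Gaussian and strongly log-concave targets

**Assumption 2.** $\pi$ is the image of $\mathcal M$ under a $\lambda$-Lipschitz map $\Phi$.

By Caffarelli's contraction theorem [9], this holds with $\lambda=m^{-1/2}$ whenever $D^2U\ge mI_n$. The logistic regression posteriors of [12] are examples. Put $\tau=\varpi\lambda/2$.

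**Lemma 4.2.** *Let Assumption 2 hold. Let $(G_j)_{j\in\mathbb Z}$ be a stationary, time-reversible sequence with $(G_0,G_1)\sim\mathcal M\otimes\mathcal M$. Define*

$$\hat G_{(j+s)\tau}=\cos(\varpi s/2)\,G_j+\sin(\varpi s/2)\,G_{j+1},\qquad0\le s\le1.$$

*Let $S$ be independent and uniform on $[0,\tau]$. Then the law of $X_t=\Phi(\hat G_{S+t})$ belongs to $\mathcal K$.*

*Proof.* The vector $\hat G_S$ and $\lambda$ times the derivative of $\hat G$ at $S$ are independent standard Gaussians. Conditions (K1) and (K2) follow from this and the symmetries of the sequence. By Rademacher's theorem, $\Phi$ is almost surely differentiable at $\hat G_S$. Given $\hat G_S$, the vector $\dot X_0$ is therefore centred Gaussian with covariance $\lambda^{-2}D\Phi\,D\Phi^\top\le I_n$. This gives (K3). ∎

Let $t_*$ be the infimum of the times $t$ for which the stationary law of $(q_0,q_t)$ converges to $\pi\otimes\pi$ along some sequence of frictions. Let $C_P$ be the Poincaré constant of $\pi$.

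**Proposition 4.3.** *For $n\ge2$, under Assumption 2,*

$$\tfrac\varpi2\sqrt{C_P}\le t_*\le\tfrac\varpi2\lambda.$$

*In particular $t_*\le\varpi/(2\sqrt m)$ if $D^2U\ge mI_n$, whatever the dimension and the condition number. For $\pi=\mathcal N(0,\Sigma)$ one has $t_*=\frac\varpi2\lambda_{\max}(\Sigma)^{1/2}$.*

*Proof.* Take $G_{j+2}=-G_j$ in Lemma 4.2. Then $\hat G_t=\cos(t/\lambda)G_0+\sin(t/\lambda)G_1$, so $X_0$ and $X_\tau$ are independent. Theorem 3.6 gives the upper bound.

For the lower bound, let $f$ be smooth, constant outside a compact set, with mean $0$ and variance $1$. Under any law in $\mathcal K$, the curve $t\mapsto f(X_t)$ lies on the unit sphere of $L^2$. By (K3) its speed is at most $\|\nabla f\|_{L^2(\pi)}$. If $X_0$ and $X_t$ are independent, its endpoints are orthogonal, so $t\|\nabla f\|_{L^2(\pi)}\ge\varpi/2$. Optimise over $f$ and use the compactness of $\mathcal K$. ∎

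The lower bound is a path-space version of the obstruction in [14]. The next result shows that one friction, adapted to the length of the run, beats the Monte Carlo rate for a whole class of observables.

**Proposition 4.4.** *Let $n\ge2$ and let Assumption 2 hold. Let $\mathcal F\subset L^2(\pi)$ be compact, for example the set of all centred $1$-Lipschitz functions. There are $\Gamma_T\in\mathcal G$ such that*

$$T\sup_{f\in\mathcal F}\mathrm{MSE}_T(f,\mathbb Q_{\Gamma_T})\to0\qquad\text{as }T\to\infty.$$

*Proof.* Take nested partitions of $\mathbb R^n$ into $k=2,4,8,\dots$ cells of equal Gaussian mass that generate the Borel sets. An Euler circuit of the complete directed graph with loops gives a $k^2$-periodic sequence of cells in which each ordered pair occurs once per period. Randomise its shift and orientation. Given the sequence, draw the $G_j$ independently from $\mathcal M$ conditioned on the $j$th cell. Lemma 4.2 gives a law $\mathbb Q^k\in\mathcal K$.

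Assume $\pi(f)=0$ and set

$$g(x,y)=\tau\int_0^1f\circ\Phi\big(x\cos(\varpi s/2)+y\sin(\varpi s/2)\big)\,ds.$$

Let $g_k$ be the conditional expectation of $g$ given the pair of cells. Let $N$ be the largest multiple of $k^2$ with $N\tau\le T$. Given the cell sequence, $\sum_{0\le j<N}g(G_j,G_{j+1})$ has mean zero, and only neighbouring terms are correlated. Its variance is thus at most $3N\|g-g_k\|^2$. It differs from $\int_0^Tf(X_t)dt$ by integrals over a total time of at most $(k^2+2)\tau$. Hence

$$\big(T\,\mathrm{MSE}_T(f,\mathbb Q^k)\big)^{1/2}\le\sqrt{3/\tau}\,\|g-g_k\|_{L^2(\mathcal M\otimes\mathcal M)}+(k^2+2)\tau T^{-1/2}\|f\|_{L^2(\pi)}.$$

Let $k\to\infty$ with $k^4=o(T)$. Since $f\mapsto g$ is a bounded linear map, the right side tends to zero uniformly on compact sets. Corollary 3.7 concludes the proof. ∎

### 4.3 The one-dimensional case

**Proposition 4.5.** *Let $n=1$. If a limit of laws $\mathbb Q_{\Gamma_k}$ has speed bounded by a constant $c$, then its paths are constant. Theorem 3.6 therefore fails for $n=1$, since $\mathcal K$ contains slow zig-zag processes.*

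*Proof.* Take a nonzero $g\in C_c^\infty$ with $0\le g\le1$. Put $\Lambda_k=\int g\Gamma_k\,dq$ and $V_t=g(q_t)p_t$. Then

$$dV=(g'p^2-gU')\,dt-g\Gamma_kp\,dt+g\sqrt{2\Gamma_k}\,dW, \tag{4.1}$$

so stationarity gives $\mathbb E|V_t-V_0|\le C(t+t\Lambda_k+\sqrt{t\Lambda_k})$.

Suppose that $\Lambda_k$ is bounded along a subsequence, and let $G'=g$. Along that subsequence, $\mathbb E|h^{-1}(G(q_h)-G(q_0))-V_0|\le C\sqrt h$ for $h\le1$. Passing to the limit gives $\mathbb E(|V_0|-c)_+\le C\sqrt h$. This is false for small $h$, because $V_0$ is unbounded with a law independent of $k$. Hence $\Lambda_k\to\infty$.

Now let $G_k'=g\Gamma_k/\Lambda_k$. Integrating (4.1) gives $\mathbb E|G_k(q_t)-G_k(q_0)|\le C_t\Lambda_k^{-1/2}\to0$. Since $G_k$ increases by $1$ across the support of $g$, the limit positions $X_0$ and $X_t$ almost surely do not lie on opposite sides of this support. As $g$ is arbitrary, $X_t=X_0$. ∎

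## 5 Construction of walls

In this section $n\ge2$. Cones are nonempty, open and convex, and partitions are understood up to null sets.

### 5.1 Selecting a cone of velocities

Fix a unit vector $u$. A *blind* is a finite union $F\subset\mathbb R^n$ of disjoint plates with normal $u$ and total area $1$. Let $a_F(p)$ be $|p|$ times the area of the orthogonal projection of $F$ on $p^\perp$. The lines of velocity $p$ that meet $F$ then carry flux $a_F(p)\mathcal M(p)\,dp$. We have $a_F(p)\le|u\cdot p|$, with equality when the projections of the plates do not overlap.

**Lemma 5.1.** *Let $C$ be a cone with $u\cdot p>0$ on $\bar C\setminus\{0\}$. For every $\eta>0$ there is a blind $F$ such that*

$$\big\|a_F-|u\cdot p|\,\mathbf 1_{C\cup-C}\big\|_{L^1(\mathcal M)}\le\eta.$$

*Proof.* Let $\mathcal A$ be the closure in $L^1(\mathcal M)$ of the functions $a_F$. For a unit vector $w\ne\pm u$ and $t>0$, put $b(p)=|w\cdot p|/t$. We first show that $\mathcal A$ is stable under

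$$a\mapsto b\,(1-e^{-a/b}). \tag{5.1}$$

Let $D$ be a disc of area $1/t$ normal to $w$, and let $z_1,\dots,z_m$ be independent and uniform on $D$. Given a blind $F$, set

$$F_m=\bigcup_{i=1}^m\big(z_i+m^{-1/(n-1)}F\big).$$

The heights $u\cdot z_i$ have no atoms, so the copies are almost surely disjoint and $F_m$ is a blind.

Fix a unit vector $p$ with $w\cdot p\ne0$. The projection of $D$ has area $b(p)$. For large $m$, a given interior point of this projection is covered by the projection of a given copy with probability $a_F(p)/(mb(p))$. Hence $\mathbb E\,a_{F_m}(p)$ converges to $b(1-e^{-a_F/b})$ at $p$. Changing one $z_i$ changes $a_{F_m}(p)$ by at most $1/m$, so its variance is at most $1/m$ by the Efron–Stein inequality. Dominated convergence gives convergence in mean in $L^1(\mathcal M)$. Since (5.1) is $1$-Lipschitz in $a$, stability follows.

Start from a single plate, for which $a=|u\cdot p|$. Apply (5.1) with vectors $w_1,\dots,w_N$ and with $t/N$ in place of $t$. Since $1+x/2\le x/(1-e^{-x})\le1+x$ for $x>0$, the resulting $a_N\in\mathcal A$ satisfies

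$$\frac1{|u\cdot p|}+\frac t{2N}\sum_{j=1}^N\frac1{|w_j\cdot p|}\ \le\ \frac1{a_N(p)}\ \le\ \frac1{|u\cdot p|}+\frac tN\sum_{j=1}^N\frac1{|w_j\cdot p|}. \tag{5.2}$$

Let $\Omega$ be the open set of unit vectors $w$ with $w\cdot x>0$ on $\bar C\setminus\{0\}$. If $p\notin\bar C\cup-\bar C$, the line $\mathbb Rp$ can be strictly separated from the compact convex set $\bar C\cap\{u\cdot x=1\}$. Thus $p^\perp$ meets $\Omega$.

Exhaust $\Omega$ by relatively compact open subsets $\Omega_k$, and draw the $w_j$ independently and uniformly from $\Omega_k$. By the law of large numbers and Fubini's theorem, almost surely $\frac1N\sum_j|w_j\cdot p|^{-1}$ converges for almost every $p$ to the average of $|w\cdot p|^{-1}$ over $\Omega_k$. This average is finite for $p\in C\cup-C$, and infinite when $p^\perp$ meets $\Omega_k$. In (5.2), let $N\to\infty$, then $t\to0$, then $k\to\infty$. The lemma follows by dominated convergence. ∎

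### 5.2 Transmitting walls

Let $\nu_+$ be the restriction of $\nu$ to $\mathbb R^n_+$. A wall defines a positivity-preserving contraction $V_{\mathcal W}$ of every $L^r(\nu_+)$ by

$$\langle h,V_{\mathcal W}g\rangle=\int_{\mathbb R^n_+\times\mathbb R^n_+}h(p)g(\hat p)\,d\mu_{\mathcal W}.$$

Consider the operators $V$ such that, for some wall, $0\le Vg\le V_{\mathcal W}g$ for all $g\ge0$. This set is convex, because one can choose a wall at random. It is also closed under products. To see this, place two independent walls one behind the other and keep only the trajectories that traverse the first and then the second. By translation invariance, the point of entry into the second wall is irrelevant.

Let $\mathcal V$ be the closure of this set in the weak operator topology of $L^2(\nu_+)$. It is compact and convex. It is a semigroup because multiplication is separately continuous.

For a cone $C\subset\mathbb R^n_+$ and a unit vector $u$, define an orthogonal projection $P_{C,u}$ as follows. Outside $C$, $P_{C,u}g=g$. On $C$, $P_{C,u}g$ is the conditional expectation of $g$ given $u\cdot p$ under $\nu|_C$.

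**Lemma 5.2.** *Every $P_{C,u}$ belongs to $\mathcal V$.*

*Proof.* Suppose first that $p_1>0$ and $u\cdot p>0$ on $\bar C\setminus\{0\}$, and write $P=P_{C,u}$. Fix $\eta\in(0,1)$ and take $F$ from Lemma 5.1. Let $\mathcal W$ consist of one uniformly translated copy of $sF$. Choose $s<1$ so small that this copy fits in the slab and that, in the periodic lift, a line with velocity in $C$ meets at most one copy. Put $\delta=s^{n-1}$ and $V=V_{\mathcal W}$.

Every trajectory conserves $u\cdot p$. The trajectories that hit a plate and enter with momentum outside $C\cup-C$ have mass at most $\eta\delta$. By time reversal, the same bound holds for those that hit a plate and leave with such a momentum. Outside a set of mass $2\eta\delta$, therefore, either $\hat p=p$, or $p$ and $\hat p$ lie in the same one of the cones $\pm C$ and have the same $u$-component. Consequently

$$\|V^*h-h\|_{L^1(\nu_+)}\le4\eta\delta\qquad\text{if }h=Ph,\ |h|\le1. \tag{5.3}$$

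Give $p$ the density $|u\cdot p|\mathcal M(p)$, obtain $\hat p$ by one resampling, and let $\rho$ be the restriction of their joint measure to $C\times C$. The quadratic form

$$\mathcal E(g)=\int(g(p)-g(\hat p))^2\,d\rho$$

is bounded on $L^2(\nu_+)$, and vanishes only if $g=Pg$.

Consider triples $(x,p,\hat p)\in sF\times C\times C$ such that neither of the two lines through $x$, with velocities $p$ and $\hat p$, meets another plate. They describe trajectories with a single hit, whose measure is $dx\,\rho(dp\,d\hat p)$. If a line meets $F$ in $N$ points, then $N\mathbf 1_{N\ge2}\le2(N-1)_+$. The flux integral of $(N-1)_+$ over the lines of velocity $p$ equals $|u\cdot p|-a_F(p)$. The excluded triples thus have mass at most $4\eta\delta$. For $|g|\le1$ we obtain

$$2\langle g,(I-V)g\rangle\ge\int_{\mathbb R^n_+\times\mathbb R^n_+}(g(p)-g(\hat p))^2\,d\mu_{\mathcal W}\ge\delta\,\mathcal E(g)-16\eta\delta. \tag{5.4}$$

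Set $m=\lceil\eta^{-1/2}\delta^{-1}\rceil$ and $\bar V=\frac1m\sum_{j=0}^{m-1}V^j\in\mathcal V$. Since $(I-V)\bar V=(I-V^m)/m$, (5.4) and (5.3) give

$$\mathcal E(\bar Vg)\le16\eta+4\sqrt\eta,\qquad\|\bar V^*h-h\|_{L^1}\le8\sqrt\eta$$

for $g,h$ as above. Let $V_0\in\mathcal V$ be a limit point of $\bar V$ as $\eta\to0$. Since $\mathcal E$ is weakly lower semicontinuous, the first bound gives $V_0=PV_0$. The second gives $V_0^*P=P$, that is, $PV_0=P$. Hence $V_0=P$.

In general, $P_{C,u}$ is the product of the projections associated with the nonempty sets among $C\cap\{\pm u\cdot p>0\}$. Each of these is an increasing union of cones of the kind just treated, with $\pm u$ in place of $u$. The corresponding projections converge strongly. ∎

**Proposition 5.3.** *Let $\mu_+$ be any measure on $\mathbb R^n_+\times\mathbb R^n_+$ with both marginals $\nu_+$, and let $\mu_-$ be its image under $(p,\hat p)\mapsto(-\hat p,-p)$. Then $\mu_++\mu_-\in\mathcal S$.*

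*Proof.* For a cone $C\subset\mathbb R^n_+$, let $\mathcal V_C\subset\mathcal V$ be the closed semigroup generated by $I$ and the $P_{C',u}$ with $C'\subset C$. Its elements are doubly stochastic and act as the identity outside $C$. It is closed under adjoints.

Call two finite indexed partitions $(A_j)$ and $(B_j)$ of $C$ *equivalent* if some $V\in\mathcal V_C$ satisfies $V\mathbf 1_{B_j}=\mathbf 1_{A_j}$ for all $j$. This is an equivalence relation. A *$u$-slicing* is a partition of $C$ by hyperplanes normal to $u$, listed in the order of increasing $u\cdot p$.

*Step 1: slicings with the same list of masses are equivalent.* For $p\in C$ let

$$\xi_u(p)=\nu\{x\in C:u\cdot x\le u\cdot p\}/\nu(C),$$

and put $\xi_u=0$ outside $C$. On $C$ this variable is uniformly distributed and generates the same $\sigma$-algebra as $u\cdot p$. Summing over spherical shells gives

$$\nu(C)\,|\xi_u(p)-\xi_w(p)|\le\nu\{x:|u\cdot(x-p)|\le|u-w|(|x|+|p|)\}\le c_n(1+|p|)|u-w|.$$

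Join the two given normals by a smooth path $(u_t)_{t\in\mathbb R}$ on the sphere, constant for $t\le0$ and for $t\ge1$. Write $\xi_t=\xi_{u_t}$ and $P_t=P_{C,u_t}$. The curve $t\mapsto\xi_t\in L^2(\nu_+)$ is Lipschitz, hence differentiable almost everywhere. For smooth $\chi$, the integral $\int\chi(\xi_t)\,d\nu_+$ is constant. Differentiation gives $\langle\chi'(\xi_t),\dot\xi_t\rangle=0$, and hence $P_t\dot\xi_t=0$. Since $P_t\xi_t=\xi_t$, dominated convergence yields

$$\frac1h\int_{\mathbb R}\|P_t\xi_{t-h}-\xi_t\|\,dt\to0\qquad(h\to0).$$

The left side is the average over $s\in[0,1]$ of $\sum_k\|P_{t_k}\xi_{t_{k-1}}-\xi_{t_k}\|$, where $t_k=(k+s)h$. Finite products of the contractions $P_t$ therefore take $\xi_0$ arbitrarily close to $\xi_1$. A limit point $V\in\mathcal V_C$ satisfies $V\xi_0=\xi_1$. Under the coupling associated with $V$,

$$\int(\xi_1(p)-\xi_0(\hat p))^2=\|\xi_1\|^2+\|\xi_0\|^2-2\langle\xi_1,V\xi_0\rangle=0.$$

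So $V$ matches the two slicings.

*Step 2: the slices can be put in any order.* Let the masses be $m_1,\dots,m_N$ and let $j<N$. Moving $u$ from $e_1$ to $-e_1$, we find $u$ with $\nu(C\cap\{u\cdot p<0\})=m_1+\dots+m_j$. By Step 1 we may pass to the $u$-slicing, whose first $j$ slices fill the cone $C\cap\{u\cdot p<0\}$. Step 1 inside this cone replaces them by its $(-u)$-slicing. The result is a slicing of $C$ with the order of the first $j$ pieces reversed. The case $j=N$ is Step 1 itself. Such reversals generate all permutations.

*Step 3: all partitions with the same masses are equivalent.* Cut $C$ by finitely many hyperplanes through the origin, and slice each resulting cone. We claim that the partition into these cells is equivalent to a slicing of $C$, and argue by induction on the number of hyperplanes. The first hyperplane $u^\perp$ divides $C$ into at most two cones. In each of them the partition is equivalent to a $u$-slicing, and these together form a $u$-slicing of $C$.

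For $C=\mathbb R^n_+$ such cells generate the Borel sets. Any finite Borel partition is thus a limit in measure of partitions made of unions of cells. By Steps 1 and 2, each of these is equivalent to the $e_1$-slicing with the same masses. By compactness of $\mathcal V_C$, so is the limit partition.

*Step 4: conclusion.* Let $(D_i)$ be a finite partition of $\mathbb R^n_+$. Split $D_i$ into sets $A_{ij}$, and $D_j$ into sets $B_{ij}$, of mass $\mu_+(D_i\times D_j)$. Step 3 gives $V\in\mathcal V$ with $\langle\mathbf 1_{D_i},V\mathbf 1_{D_j}\rangle=\mu_+(D_i\times D_j)$. Refining the partition shows that the operator of $\mu_+$ lies in $\mathcal V$.

Hence there are walls whose scattering laws dominate measures converging to $\mu_+$. A limit point $\mu\in\mathcal S$ of these laws dominates $\mu_+$, and by symmetry also $\mu_-$. Comparing total masses gives $\mu=\mu_++\mu_-$. ∎

### 5.3 Thin walls and mirrors

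Work in either setting. Let $F$ be a closed rectangle in a hyperplane $\{q_i=\text{const}\}$, possibly wrapping around the torus. Walls and their scattering laws are turned so that their normal is $e_i$. Let $O$ be an open set of pairs of phase points, representing the permitted transitions, and put

$$\beta(q)=\inf_{\mu\in\mathcal S}\mu\big\{(p,\hat p):((q,p),(q,\hat p))\notin O\big\},\qquad q\in F.$$

A *box* around $F$ is a set $\{q+se_i:q\in F,\ |s|\le\kappa\}$. Given $\zeta>0$, call a passage through the box *good* if:

- it enters and leaves through faces parallel to $F$;
- its duration and its spatial diameter are less than $\zeta$;
- its entry and exit states form a pair in $O$.

Otherwise the passage is *bad*. The *bad flux* is the integral, against $\mathfrak m$ over inward-pointing states, of the probability of a bad passage. By Lemma 3.2 and the strong Markov property, it bounds the expected number of bad passages, per unit time in the Gibbs setting.

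**Lemma 5.4.** *For every $\zeta>0$ there are a box around $F$ with $\kappa<\zeta$ and an arrangement in its interior whose bad flux is at most $\int_F\beta(q)\pi(q)\,dq+\zeta$.*

*Proof.* The set in the definition of $\beta$ is closed. By the portmanteau theorem, the infimum may therefore be taken over actual walls. For each wall the quantity under the infimum is upper semicontinuous in $q$, and so is $\beta$. Choose a continuous $\beta'>\beta$ with $\int_F(\beta'-\beta)\pi<\zeta/2$. By compactness, $F$ can be divided into finitely many rectangles $F_l$, each with a wall $\mathcal W_l$ for which that quantity is below $\beta'$ throughout $F_l$. Adding empty space gives these walls a common thickness.

Lift $\mathcal W_l$ periodically and shrink it by a factor $1/k$, $k\in\mathbb N$. Keep the plates lying over the interior of $F_l$. The flux through the remaining sides of the resulting box is $O(1/k)$.

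Fix an entry point over an interior point $q$ of $F_l$, and a momentum $p$. Magnify space and time by $k$. The wall seen from the entry point has the law of $\mathcal W_l$, its truncation recedes to infinity, and the force is $O(1/k)$. For almost every $p$, the force-free trajectory almost surely leaves after finitely many transversal interior hits. If the same Gaussian vectors are used at successive hits, the perturbed trajectory converges to it.

Since $O$ is open, Fatou's lemma bounds the upper limit of the expected bad flux by $\int_F\beta'\pi$. Take $k$ large and choose a suitable realisation. ∎

Write $Rp=(-p_1,p')$ and $E_L=\{|p_1|<L|p_2|\}$.

**Lemma 5.5.** *For every $L\ge0$, $\mathcal S$ contains the law under which $\hat p=Rp$ for $p\in E_L$ and $\hat p=p$ otherwise.*

*Proof.* For $L=0$ take the empty wall. Otherwise let $F=\{0\le q_1\le L,\ q_2=0\}$ in the slab $[-1,L+1]\times\mathbb T^{n-1}$, and put

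$$J_q(p)=\begin{cases}Rp&\text{if }q_1<|p_1/p_2|<L,\\ p&\text{otherwise.}\end{cases}$$

Consider the ideal motion that applies $J_q$ at each crossing of $F$. It conserves $r=|p_1/p_2|$, and consecutive crossings of $\{q_2=0\}$ differ by exactly $r$ in the coordinate $q_1$. If $r>L$, the particle is not deflected. If $r<L$, almost every particle, from either side, makes one crossing with $0<q_1<r$. It is reflected there and makes no other such crossing. The ideal motion thus has the required scattering law.

The map $J_q$ is an odd involution that preserves $p_2$ and $\mathcal M$. By Proposition 5.3 with normal $e_2$, the law of $(p,J_qp)$ is a limit of scattering laws. Let $O$ be the interior of $\{|\hat p-J_q(p)|<\zeta\}$. Then $\beta=0$, and Lemma 5.4 gives an arrangement for which the trajectories with a bad passage have mass at most $\zeta$.

Almost every ideal trajectory crosses $F$ finitely often, transversally, in its interior and at continuity points of $J$. The exit momentum of a trajectory with the same entry state and only good passages therefore tends to the ideal one as $\zeta\to0$. A uniform translation turns the arrangement into a wall. ∎

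## 6 Proofs

*Proof (of Theorem 3.5).* After subdivision, we may assume that each $A_j$ and each $B_j$ lies in one of the half-spaces $\mathbb R^n_\pm$. Let $m_\pm$ be the total mass of the pairs with both sets in $\mathbb R^n_\pm$. Since $\mathcal S$ is compact, we may shrink the sets slightly and assume $m_\pm<\nu(\mathbb R^n_+)$. Choose $L$ with $\nu(E_L\cap\mathbb R^n_+)=\max(m_+,m_-)$.

We place three walls in adjacent slabs. The middle one approximates the mirror of Lemma 5.5. The first and third approximate transmitting laws from Proposition 5.3, chosen as follows. In each of the three cases the sets $D_j$ are disjoint and satisfy $\nu(D_j)=\nu(A_j)$.

- Suppose $A_j,B_j\subset\mathbb R^n_+$. Choose $D_j\subset E_L\cap\{p_1>0,p_2>0\}$. Let the first wall send $A_j$ to $D_j$ and $B_j$ to $-RD_j$. A momentum in $A_j$ then passes to $D_j$, is reflected into $RD_j$, and returns through the first wall into $-B_j$.
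- Suppose $A_j,B_j\subset\mathbb R^n_-$. Choose $D_j$ in the same way. Let the third wall send $D_j$ to $-A_j$ and $-RD_j$ to $-B_j$. A momentum in $A_j$ passes successively to $-D_j$, $-RD_j$ and $-B_j$.
- Otherwise name the sets so that $A_j\subset\mathbb R^n_+$ and $B_j\subset\mathbb R^n_-$. Choose $D_j\subset\mathbb R^n_+\setminus E_L$. Let the first wall send $A_j$ to $D_j$, and the third send $D_j$ to $-B_j$.

There is room in the last case because those $A_j$ have total mass at most $\nu(\mathbb R^n_+)-\max(m_+,m_-)$. The prescriptions for each transmitting wall involve disjoint sources and disjoint targets, so they extend to couplings of $\nu_+$ with itself.

For each wall taken alone, the passages that violate these prescriptions can be given arbitrarily small mass. Apply Lemma 3.2(b) to the interfaces between the slabs. In the combined wall, the mass of the trajectories with a violation is at most the sum of these three masses. Compactness of $\mathcal S$ gives $\mu$ with $\mu(A_j\times(-B_j))=\nu(A_j)$. The other identity follows by time reversal. ∎

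The proof of Theorem 3.6 needs the following approximation, which is where (K3) is used.

**Lemma 6.1.** *Let $X$ have law in $\mathcal K$ and let $T\ge1$. For every small $\eta>0$ there are smooth compactly supported probability densities $\varphi(q)=\varphi_1(q_1)\varphi_2(q')$ and $\psi(p)$, and finitely many polygonal paths $Y^a:[0,T_a]\to\mathbb R^n$ with weights $w_a>0$, with the following properties.*

*(i) $T-\eta\le T_a\le T$ and $1-9\eta\le\sum_aw_a\le1$.*

*(ii) $\varphi$ is supported in the ball of radius $\eta$, and $\psi$ is even. Every edge velocity $v$ has $v_1\ne0$, and $|p|\le\eta|v_1|$ on the support of $\psi$.*

*(iii) For all $(q,p)$,*

$$\frac1T\sum_aw_a\int_0^{T_a}\varphi(q-Y^a_t)\,\psi(p-\dot Y^a_t)\,dt\le\frac{\tilde\pi(q,p)}{1+\eta}.$$

*(iv) Extend each $Y^a$ as a constant to $[0,T]$. As $\eta\to0$, $\sum_aw_a\delta_{Y^a}$ converges weakly to the law of $X|_{[0,T]}$.*

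*Proof.* We make the following choices, in this order.

1. Choose $r$ with $\mathbb P(\sup_{[0,T]}|X|>r)\le\eta$.
2. Choose $r_0\le\eta$ such that $\pi(x)\le(1+\eta)\pi(q)$ when $|q|\le r+1$ and $|x-q|\le2r_0$. Take $\varphi$ supported in the ball of radius $r_0$.
3. Choose $s\le r_0$ such that $\varphi^+(x)=\sup_{|z|\le s}\varphi(x+z)$ has integral at most $1+\eta$.
4. Choose $\delta<1$ such that $K=\{|p|\le1/\delta,\ |p_1|\ge\delta\}$ satisfies $T\int_{K^c}(1+|p|)\,d\mathcal M\le\eta s/2$.
5. Choose an even $\psi$, supported in the ball of radius $\eta\delta$, such that $\psi*\mathcal M\le(1+\eta)\mathcal M$ for $|p|\le1+1/\delta$.

Let $h=T/N$. Given $X$, draw $Z_k$ independently from $\mathsf k(X_{kh},\dot X_{kh};\cdot)$, for $0\le k<N$. Let $\hat Y$ start at $X_0$ and have velocity $Z_k\mathbf 1_K(Z_k)$ on $(kh,(k+1)h)$. Then

$$\hat Y_{kh}-X_{kh}=\sum_{j<k}h(Z_j-\dot X_{jh})+\sum_{j<k}\big(h\dot X_{jh}-X_{(j+1)h}+X_{jh}\big)-\sum_{j<k}hZ_j\mathbf 1_{K^c}(Z_j).$$

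By (2.2) and Doob's inequality, the maximal norm of the first sum has second moment at most $4nTh$. That of the second has mean at most $T\,\mathbb E|\dot X_0-(X_h-X_0)/h|$. This tends to zero because the difference quotients converge almost surely and are bounded in $L^2$. That of the third exceeds $s/2$ with probability at most $\eta$. The total time that $\hat Y$ spends at rest exceeds $\eta$ with probability at most $\eta$.

For large $N$ there is thus an event $G$ of probability at least $1-4\eta$ on which $\sup_{[0,T]}|X|\le r$, the time at rest is at most $\eta$, and $|\hat Y_t-X_{kh}|\le s$ for all $k$ and all $t\in[kh,(k+1)h]$.

Let $Y$ be $\hat Y$ with its intervals of rest deleted. On $G$, and for $h\le\eta$, the uniform distance from $Y$ to $X$ is at most $\eta$ plus the modulus of continuity of $X$ at $2\eta$. Since $(X_{kh},Z_k)\sim\tilde\pi$,

$$\frac1T\,\mathbb E\Big[\mathbf 1_G\int\varphi(q-Y_t)\psi(p-\dot Y_t)\,dt\Big]\le\frac1N\sum_k\mathbb E\big[\varphi^+(q-X_{kh})\psi(p-Z_k)\big]=(\varphi^+*\pi)(q)\,(\psi*\mathcal M)(p).$$

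The left side vanishes unless $|q|\le r+1$ and $|p|\le1+1/\delta$. It is therefore at most $(1+\eta)^3\tilde\pi(q,p)$ everywhere.

On $G$, the path $Y$ is described by its starting point and at most $N$ velocities, all in bounded sets. Divide these parameter sets into finitely many small pieces, and replace each piece by one representative. The integrals are uniformly continuous in the parameters, and $\tilde\pi$ is bounded below on their common compact support. For a fine division, the paths move by at most $\eta$ and the bound holds with $(1+\eta)^4$. Multiplying the weights by $(1+\eta)^{-5}$ gives (i)–(iv). ∎

*Proof (of Theorem 3.6).* One inclusion is Proposition 2.2. For the other, let $X$ have law in $\mathcal K$ and fix $t_0\ge1$. By stationarity and Lemma 3.3, it suffices to approximate the law of $X|_{[0,t_0]}$ by plate processes.

Fix $T>4t_0$ and a small $\eta$, and take the data of Lemma 6.1. A further parameter $\epsilon$ will be small depending on all of these. Constants in $O(\epsilon^k)$ may depend on the data, while those in $O(\eta)$ and $O(t_0/T)$ are absolute.

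*Step 1: beams.* Consider the planes $\{q_1\in\epsilon\mathbb Z\}$. Move the starting point of each $Y^a$, and shorten its edges, by $O(\epsilon)$ so that all vertices lie on these planes. The planes cut the path into $O(1/\epsilon)$ steps. Step $j$ has starting point $c_{a,j}$, velocity $v_{a,j}$ and duration $d_{a,j}=\epsilon/|(v_{a,j})_1|$. The corresponding Riemann sums converge uniformly to the integrals in (iii), and are supported in a fixed compact set. For small $\epsilon$, therefore,

$$\frac1T\sum_{a,j}w_a\,d_{a,j}\,\varphi(q-c_{a,j})\,\psi(p-v_{a,j})\le\tilde\pi(q,p). \tag{6.1}$$

An *arc* is a piece of Hamiltonian orbit that joins adjacent planes and along which $p_1\ne0$. By Liouville's theorem, the flux measures of initial and of final states induce the same measure $\mathfrak m$ on arcs. This measure is invariant under reversal of arcs.

All initial states used below lie in a fixed compact subset of $\{p_1\ne0\}$. Using $q_1$ as the time variable shows that, for small $\epsilon$, each of them begins an arc. Along it the momentum changes by $O(\epsilon)$, and it ends at the lateral position

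$$q'+\epsilon\,p'/|p_1|+O(\epsilon^2), \tag{6.2}$$

where the remainder is estimated in $C^1$.

A *forward label* is a triple $y=(a,j,i)$ with $i\in\mathbb Z$ and $\varphi_1(i\epsilon)>0$. Put

$$c_y=c_{a,j}+i\epsilon e_1,\qquad v_y=v_{a,j},\qquad d_y=d_{a,j},\qquad m_y=\frac{w_a\,\epsilon\,\varphi_1(i\epsilon)}{2T}.$$

For an arc that starts at $(q,p)$ on the plane through $c_y$, define

$$\alpha_y=\frac{m_y\,\varphi_2(q'-c_y')\,\psi(p-v_y)}{|(v_y)_1|\,\tilde\pi(q,p)}.$$

Put $\alpha_y=0$ on all other arcs. The beam $\alpha_y\mathfrak m$ has mass $m_y$. After normalisation, $q'$ and $p$ are independent under it, $q'$ has density $\varphi_2(\cdot-c_y')$, and $p'/|p_1|$ has mean $v_y'/|(v_y)_1|$. Here we used (ii).

To each forward label attach a *backward label* $\bar y$, with the same $m_y$ and $d_y$. Its function $\alpha_{\bar y}$ is $\alpha_y$ evaluated on the reversed arc. By (6.1), the forward functions sum to at most $1/2$. Hence, summing over all labels,

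$$\sum_y\alpha_y\le1. \tag{6.3}$$

The *successor* $y^+$ of $(a,j,i)$ is $(a,j+1,i)$, and that of $\overline{(a,j+1,i)}$ is $\overline{(a,j,i)}$, whenever these labels exist. With $\bar{\bar y}=y$, the map $y\mapsto y^*=\overline{y^+}$ is an involution without fixed points on the labels that have a successor.

Let $\rho_y$ be the density of the final position under $\alpha_y\mathfrak m$. For a forward label with a successor, (6.2) and Taylor's formula give

$$\rho_y(q')=m_y\Big[\varphi_2(q'-c_y')-\epsilon\,\frac{v_y'}{|(v_y)_1|}\cdot\nabla\varphi_2(q'-c_y')+O(\epsilon^2)\Big]=m_y\big[\varphi_2(q'-c'_{y^+})+O(\epsilon^2)\big].$$

The main term on the right is $\rho_{y^*}(q')$. The supports are uniformly bounded and $\sum_ym_y=O(1/\epsilon)$, so

$$\sum_y\|\rho_y-\rho_{y^*}\|_{L^1}=O(\epsilon). \tag{6.4}$$

*Step 2: separating the beams.* Fix $\epsilon$. Divide the initial states of the arcs with $p_1>0$ into a grid of open cubes of side $\ell$. Colour the cubes independently. A cube receives the label $y$ with probability equal to the value of $\alpha_y$ at its centre, and otherwise stays blank. This is possible by (6.3). Give an arc with $p_1<0$ the colour $\bar y$ when its reversal has colour $y$.

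For a point $q$ on one of the planes, let $A_y(q)$ be the set of final momenta of the arcs of colour $y$ that end at $q$. These sets are disjoint. Each cube contributes a set of diameter $O(\ell)$, so the variance of $\nu(A_y(q))$ tends to zero with $\ell$. Along a sequence $\ell\to0$, its mean tends to $\rho_y(q)/\pi(q)$ for almost every $q$, by continuity of $\alpha_y$. There are finitely many labels. By dominated convergence we can therefore fix $\ell\le\epsilon$ and a colouring such that

$$\sum_y\int\big|\pi(q)\,\nu(A_y(q))-\rho_y(q)\big|\,dq\le\epsilon. \tag{6.5}$$

*Step 3: connecting the beams.* There are $O(1/\epsilon)$ planes containing endpoints of coloured arcs. On each, choose a square $F$ containing all these endpoints in its interior. Identify a state with the state at which its Hamiltonian orbit meets the plane, forwards or backwards in time, whenever this happens without $p_1$ vanishing. This identification is continuous on an open set.

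Let $O$ consist of the pairs of such states for which one of the following holds:

- the first is the final state of an arc of colour $y$, and the second is the initial state of an arc of colour $y^+$;
- the first lies outside the closure of the set of final states of arcs whose colour has a successor.

The set $O$ is open. An arc leaving $q$ with momentum $\hat p$ has colour $y^+$ exactly when $-\hat p\in A_{y^*}(q)$. In each pair $A_y(q),A_{y^*}(q)$, trim the larger set to the mass of the smaller, and apply Theorem 3.5. Since the boundaries of the cubes are null sets, for almost every $q$ we obtain

$$\beta(q)\le\sum_y\big|\nu(A_y(q))-\nu(A_{y^*}(q))\big|.$$

Apply Lemma 5.4 on each plane with $\zeta=\epsilon^2$. The boxes are disjoint and have total $\pi$-measure $O(\epsilon)$. By (6.4) and (6.5), the total bad flux is $O(\epsilon)$. The stationary plate process of the combined arrangement thus has a bad passage during $[0,t_0]$ with probability $O(\epsilon)$.

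*Step 4: identifying the law.* For small $\epsilon$, an arc of colour $y$ has duration $(1+O(\eta))d_y$, by (ii). The $\tilde\pi$-measure of a union of arcs is the $\mathfrak m$-integral of their durations. By (6.5), the $\mathfrak m$-measures of the colour classes differ from the $m_y$ by at most $\epsilon$ in total. Also $\sum_i\epsilon\varphi_1(i\epsilon)\to1$.

Up to an error $O(\eta)$ in total variation, the process therefore starts outside the boxes on a coloured arc, with indices $(a,j)$ and each of the two directions having probability $w_ad_{a,j}/(2T)$. Up to a further error $O(\eta)$, this amounts to three independent choices: an index $a$ with probability proportional to $w_a$, a time $S$ uniform on $[0,T]$, and a fair sign.

In the absence of bad passages, a particle that starts on an arc of colour $y$ follows arcs of colours $y^+,y^{++},\dots$ as long as these labels exist. Each complete step takes $1+O(\eta)$ times its nominal duration, because a good passage lasts less than $\epsilon^2$. During step $(a,j)$ the particle is within $\eta+O(\epsilon)$ of $c_{a,j}$.

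There is thus a coupling under which, with probability $1-O(\eta)-O(t_0/T)$, we have $S\in[2t_0,T-2t_0]$ and

$$|q_t-Y^a_{S\pm\vartheta(t)}|\le2\eta,\qquad|\vartheta(t)-t|\le O(\eta)\,t_0,\qquad0\le t\le t_0,$$

for some function $\vartheta$. By (iv), $Y^a$ converges in law to $X|_{[0,T]}$ as $\eta\to0$. In particular these paths are tight, so the time change $\vartheta$ has no effect in the limit.

By (K1) and (K2), for each value of $S$ and each sign, $(X_{S\pm t})_{0\le t\le t_0}$ has the law of $X|_{[0,t_0]}$. As $\eta\to0$, the Prokhorov distance between the laws of $q|_{[0,t_0]}$ and $X|_{[0,t_0]}$ therefore has upper limit $O(t_0/T)$. Letting $T\to\infty$ completes the proof. ∎

## 7 Discussion

### 7.1 Relation to previous methodologies

Theorem 3.6 is a closure theorem of the kind studied in optimal design. Its nearest analogue is the result of Camar-Eddine and Seppecher [10] on limits of diffusion functionals with unbounded contrast. The use of path measures with a prescribed marginal as relaxed objects goes back to Brenier's generalised flows [8] and their approximation by Shnirelman [23]. Storing a route in an auxiliary variable is the idea behind the lifted Markov chains of Chen, Lovász and Pak [13]. Here no variable is added, and the route is stored in the fine structure of $(q,p)$.

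Theorem 3.5 is closest to the results of Plakhov [21] and of Angel, Burdzy and Sheffield [3], who realise reflection laws by rough mirrors. Those constructions use specular reflection, whereas friction can only thermalise components of the momentum. Lemma 5.1 is a random version of the Venetian blind construction of sets with prescribed projections [15, 24], with the additional property that the projections in the selected directions are nearly injective. The use of slowly varying projections in Proposition 5.3 is the dragging form of the Zeno effect [1].

### 7.2 Long times and discretisation

The convergence in Theorem 3.6 is weak and holds on bounded time intervals of any length. It does not by itself control total variation distances, or the spectral gap and asymptotic variance of a fixed $\Gamma$. In Proposition 4.4 the friction depends on $T$.

The frictions constructed have very large contrast and vary on very small scales. We give no bound on the cost of discretising them. The theorem identifies the best continuous-time performance, against which practical families such as those of [12, 18, 20] can be measured.

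### 7.3 Conclusion

In dimension at least two, the target, time reversibility and the Maxwellian bound (K3) are the only constraints on the limits of (1.1) under a change of friction. The finite-time optimisation of the friction consequently has an exact convex relaxation, whose minimum is attained. It remains open to determine the closure for scalar frictions $\gamma(q)I_n$, and to quantify how well $\mathcal K$ can be approximated under bounds on $\Gamma$ and its derivatives.

## Appendix A. Preliminaries

*Proof (of Lemma 3.2).* Treat the pieces of $S$ as additional plates at which the momentum is unchanged. The states that are tangent to one of these surfaces, or lie on a rim, have codimension two. The orbits through them form a null set for $\tilde\pi$ and for $\mathfrak m$.

(a) Work on $[0,t]$. Give the initial and terminal states the measure $\tilde\pi$. Give the timed states just before and just after a hit the measure $ds\otimes\mathfrak m$. By Liouville's theorem and conservation of energy, the flow up to the next hit, or up to time $t$, maps the initial and outgoing states into the incoming and terminal states. This map is injective and preserves these measures. Resampling preserves $\mathfrak m$.

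By induction on $k$, the combined intensity of the first $k$ hits is at most $ds\otimes\mathfrak m$, both before and after resampling. In particular the null set above is avoided. Letting $k\to\infty$ gives the crossing bound. Since $\mathfrak m$ is finite on the plates, there are almost surely finitely many hits. The same argument bounds the law at time $t$ by $\tilde\pi$, so it equals $\tilde\pi$.

(b) Use the same induction without the time variable, with the inward and outward states on the faces as initial and terminal states. A free trajectory with $p_1\ne0$ leaves the slab, so almost every trajectory leaves after its last hit.

The measure on trajectories with exactly $k$ hits is obtained by alternating free flights and resamplings. Free flights preserve $\mathfrak m$, and are inverted by reversing the momentum. The resampling kernel is symmetric with respect to $\mathfrak m$ and commutes with $p\mapsto-p$. The measure is therefore invariant under time reversal. ∎

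*Proof (of Lemma 3.3).* Let plate $i$ have centre $x_i$ and normal $u_i$. Take $\chi\in C_c^\infty(-1,1)$ with $\chi\ge0$ and $\int\chi=1$. Let $\theta_{i,h}\in[0,1]$ be a smooth function of the projection of $q$ on the hyperplane of plate $i$, equal to $1$ on the plate and to $0$ at distance more than $h$ from it. Define $\Gamma_h\in\mathcal G$ by

$$\Gamma_h(q)=hI_n+h^{-3/2}\sum_i\chi\Big(\frac{u_i\cdot(q-x_i)}h\Big)\,\theta_{i,h}(q)\,(I_n-u_iu_i^\top).$$

For small $h$ the layers supporting the summands are disjoint. Outside them, (1.1) is a vanishing perturbation of the Hamiltonian flow.

Suppose that the diffusion enters layer $i$ at states converging to $(q,p)$, where $q$ is interior to the plate and $u_i\cdot p\ne0$. Reset time to zero, and stop the diffusion when it leaves the layer or a fixed small neighbourhood of $q$. The normal momentum $v_t=u_i\cdot p_t$ feels friction $h$ and a bounded force. Over times $O(h)$ it changes by $O(h)$ in probability. With probability tending to one, the normal motion is therefore monotone and the process is stopped within time $O(h)$.

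The tangential momentum feels the scalar friction $\gamma_t=h+h^{-3/2}\chi(u_i\cdot(q_t-x_i)/h)$. Put $\Lambda_t=\int_0^t\gamma_s\,ds$. A time change of the tangential noise and variation of constants give

$$p^\perp_t=\xi_{\Lambda_t}+O(t),$$

where $\xi$ is a standard Ornstein–Uhlenbeck process started at $p_0^\perp$. Since $\Lambda_t=O(h^{-1/2})$, the tangential momentum is $O(h^{-1/4})$ in probability, uniformly during the passage. The tangential displacement thus tends to zero, and the process stops at the far face of the layer with probability tending to one.

Changing variables from time to the normal coordinate shows that, at that moment, $\Lambda=h^{-1/2}/|v_0|+o(1)$ in probability. The leading term is deterministic given the entry state and tends to infinity. Hence $\xi_\Lambda$ converges in law to a standard Gaussian vector of $u_i^\perp$. The passage through the layer therefore converges to one hit of the plate process.

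By Lemma 3.2(a), in bounded time the plate process almost surely makes finitely many hits, all transversal and interior. The strong Markov property and induction on the number of hits give convergence of the position paths for $\tilde\pi$-almost every initial state. Integrating against $\tilde\pi$ completes the proof. ∎
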